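\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\EF}{\ensuremath{\mathsf{EF}}\xspace}
\newcommand{\tReslog}{\ensuremath{\mathsf{Res}^{*}(\mathsf{polylog})}\xspace}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf \Large Low-depth Frege does not polynomially simulate}
\smallskip
\centerline{\bf \Large low-depth extended Frege}
\smallskip
\centerline{(not even on CNFs with narrow \Res refutations)}
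\bigskip
\bigskip

This note proves that extension variables give a super-polynomial speed-up over Frege refutations of depth up to $\log n/(60\log\log n)$. For every large enough $k\le\log\log n$ we exhibit an $8$-CNF of size polynomial in $n$ with three properties. It has a \Res refutation of width $O(k)$. It has an extended Frege refutation of polynomial size and depth $O(\log k)$, where an extension variable counts for the depth of its definition. Its smallest Frege refutation of depth at most $\log n/(60\log\log n)$ has size $n^{\Theta(\log k)}$. The exponent in the lower bound does not depend on the depth, so constant values of $k$ give a size hierarchy for bounded-depth Frege. We claim nothing about Frege refutations of unrestricted depth.

The starting point is Lauria's theorem~\cite{lau13} that a CNF of bounded width has a \Res refutation of poly-logarithmic width exactly when it has a \tReslog refutation of quasi-polynomial size. Width $w$ on $N$ variables gives size $N^{O(w)}$, and one extra level of depth is enough to make such a refutation tree-like. One may hope that many extra levels would also remove $w$ from the exponent. Our formulas show that they do not, in the range of depths above.

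\section*{References}

Whether Frege polynomially simulates extended Frege is a question that goes back to Cook and Reckhow~\cite{cr79}. At constant depth it does. Any Frege refutation of a CNF can be brought to logarithmic depth at polynomial cost (see~\cite{kra95b}), so the case of depth $O(\log n)$ is the whole problem. We know of no earlier super-polynomial separation at any depth in between.

Lower bounds for bounded-depth Frege start with~\cite{ajt94,pbi93,kpw95}, and H{\aa}stad~\cite{has21} reaches depth $\Omega(\log n/\log\log n)$. These arguments count distinct subformulas, so they apply equally when subformulas are shared. Scaled-down hard formulas separate constant depths from each other~\cite{ik02}, but such formulas become easy at a larger constant depth. Atserias, Lauria and Nordstr\"om~\cite{aln16} show that width $w$ may force size $N^{\Omega(w)}$ in \Res, polynomial calculus resolution and Sherali--Adams.

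The closest work is in circuit complexity. Rossman~\cite{ros18} proves that formulas of depth $\log n/(\log\log n)^{O(1)}$ for distance-$k$ connectivity have size $n^{\Omega(\log k)}$, for $k\le\log\log n$; see~\cite{bip98,ros24} for products of permutations. Our theorem is the analogue for refutations. Our \emph{cost} is modelled on his potential (the logarithm of the longest component plus the number of components), and Lemma~\ref{lmm:relevant} is a variant of the sensitivity estimates in~\cite{ros08,ros18}. His method compares an input with the inputs obtained by deleting edges. Here a deletion would falsify clauses, which a proof line can detect, so we use a rewiring argument instead (Lemma~\ref{lmm:rewire}).

We also borrow the evaluation of proofs in partial Boolean algebras~\cite{kra95a}, the semantics of orthologic~\cite{gol74}, the families of partial assignments that characterize width~\cite{ad08}, and Razborov's proof of H{\aa}stad's switching lemma (see~\cite{bea94}). What we need from these is proved below.

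\section*{Preliminaries}

Logarithms are binary and $[n]=\{1,\ldots,n\}$. A formula is a tree built from variables, the constants $0,1$, negation, and binary $\wedge,\vee$. Its \emph{size} is its number of nodes and its \emph{height} is the length of its longest branch. A \emph{run} is a maximal connected set of nodes with the same connective. The \emph{depth} is the largest number of runs met by a branch. The size of a refutation is the sum of the sizes of its lines, and its depth is their largest depth.

\textbf{\Res}: lines are clauses, and $A\vee B$ is inferred from $A\vee x$ and $B\vee\neg x$. The \emph{width} is the largest number of literals in a line.

\textbf{Frege}: we fix any finite, sound and implicationally complete set of schematic rules. In a refutation of a CNF, each line is one of its clauses or follows from earlier lines by an instance of a rule. The last line is $0$.

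\textbf{\EF} (extended Frege): a line may also be $x\leftrightarrow f$, where the variable $x$ is new. When we compute depth, a branch that ends in $x$ is charged in addition the depth of $f$. Thus unfolding the definitions turns an \EF refutation of size $S$ and depth $\delta$ into a Frege refutation of size $S^{O(\delta)}$ and depth $\delta+O(1)$.

\textbf{The formula $F_{n,k}$}: take the grid on $\{0,\ldots,3k\}^{2}$, with edges directed right or up. Its unit squares are called \emph{cells}, and distances are in the maximum norm. Label each edge $e$ with a permutation $c_{e}$ of $[n]$. The edges from $(k,j)$ to $(k+1,j)$, for $0\le j\le k$, get the transposition $(1\,2)$. All others get $\id$. Exactly one boundary edge is labelled $(1\,2)$, and it is on the bottom side.

The formula says that every edge carries a map $p_{e}\colon[n]\to[n]$, that all cells commute, and that on the boundary $p_{e}$ agrees with $c_{e}$ on $\{1,2\}$. For $\alpha\in[n]$ and $\beta\in[n-1]$, the variable $y_{e,\alpha,\beta}$ means $p_{e}(\alpha)\le\beta$. Put $y_{e,\alpha,0}=0$ and $y_{e,\alpha,n}=1$, and let $R_{e}(\alpha,\beta)$ stand for $\neg y_{e,\alpha,\beta-1}\wedge y_{e,\alpha,\beta}$. For every cell, with bottom, right, left and top sides $e_{1},e_{2},e_{3},e_{4}$, we have the clauses expressing
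$$
\neg\bigl(R_{e_{1}}(\alpha,\beta)\wedge R_{e_{2}}(\beta,\gamma)\wedge R_{e_{3}}(\alpha,\beta')\wedge R_{e_{4}}(\beta',\gamma')\bigr)
\quad\text{for all $\alpha,\beta,\beta'$ and $\gamma\ne\gamma'$.}
$$
For every boundary edge $e$ we have the clauses expressing
$$
\neg R_{e}(\alpha,\beta)\quad\text{for $\alpha\in\{1,2\}$ and $\beta\ne c_{e}(\alpha)$.}
$$
This is an $8$-CNF with $\Theta(k^{2}n^{5})$ clauses.

\medskip

\textbf{Notes on the definition}: no clause is needed to make $p_{e}$ total, because $\bigvee_{\beta}R_{e}(\alpha,\beta)$ is a tautology. Frege refutations may be dag-like, but a subformula is paid for at each occurrence, as usual.

\section*{Main statement}

\begin{theorem}\label{thm:main}
There is a constant $k_{0}$, depending only on the Frege system, such that the following hold for $k_{0}\le k\le\log\log n$.
\begin{enumerate}
\item Every Frege refutation of $F_{n,k}$ of depth at most $\frac{\log n}{60\log\log n}$ has size at least $n^{(\log k)/1000}$.
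\item $F_{n,k}$ has an \EF refutation of depth $O(\log k)$ and size $n^{O(1)}$. It has a Frege refutation of depth $O(\log k)$ and size $n^{O(\log k)}$, with $n^{O(1)}$ lines.
\item $F_{n,k}$ has a tree-like \Res refutation of width $O(k)$ and size $n^{O(k^{2})}$.
\end{enumerate}
\end{theorem}

The choice $k=\lfloor2^{\delta}\rfloor$ shows that for small $\delta$ the cost $S^{O(\delta)}$ of unfolding is optimal, even if the Frege refutation may be far deeper than the given one.

\begin{corollary}
Let $\delta=\delta(n)$ tend to infinity, with $\delta\le\log\log\log n$. There are $8$-CNFs of size $n^{O(1)}$ which have \EF refutations of size $n^{O(1)}$ and depth $O(\delta)$, and whose Frege refutations of depth at most $\frac{\log n}{60\log\log n}$ have size $n^{\Omega(\delta)}$.
\end{corollary}

The size $N$ of $F_{n,k}$ lies between $n$ and $n^{6}$. Taking $k$ constant gives the size hierarchy.

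\begin{corollary}
For every $c\ge1$ there is an infinite family of $8$-CNFs, of size $N$, whose Frege refutations of depth at most $\frac{\log N}{360\log\log N}$ have size at least $N^{c}$. The family has Frege refutations of depth $O(c)$ and size $N^{O(c)}$, and tree-like \Res refutations of constant width and polynomial size.
\end{corollary}

\section*{Proof of the Frege lower bound}

Put $d=\lfloor\log n/(60\log\log n)\rfloor$ and $K=\lfloor(\log k)/8\rfloor$. We assume throughout that $k$ is large. Since $k\le\log\log n$, so is $n$.

The labels $c_{e}$ describe $n$ sheets lying over the grid, and only the first two are involved in the contradiction. We hide the sheets by renaming $[n]$ at random at each vertex. We then evaluate formulas, treating the central part of the first two sheets symbolically. The main point is that a small formula inspects the first few sheets only near the boundary and in a few small regions. Such formulas cannot expose the contradiction.

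\medskip

\textbf{Conditions}: a cell is \emph{central} if it lies in $[k,2k]^{2}$, and an edge is \emph{free} if it separates two central cells. A \emph{labelling} is a partial map from the free edges to $\{\id,(1\,2)\}$. The other edges always keep their labels $c_{e}$. A cell with four labelled sides is \emph{even} or \emph{odd} according to the number of labels $(1\,2)$. Every cell that is not central is even.

Let $D$ be a set of fewer than $k$ free edges. Join two central cells if they are separated by a free edge outside $D$. Some row and some column of central cells remain connected in a line, and all such rows and columns lie in one component, the \emph{main component} of $D$. A labelling with domain $D$ is \emph{consistent} if it has an extension to all free edges whose odd cells all lie in the main component. The empty labelling is consistent.

\begin{lemma}\label{lmm:consistent}
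Restrictions of a consistent labelling are consistent. A consistent labelling has a consistent extension to any larger set of fewer than $k$ free edges. Under a consistent labelling, every cell with four labelled sides is even.
\end{lemma}

\begin{proof}
For $D\subseteq D'$ the main component of $D'$ is contained in that of $D$. This gives the first claim. To extend from $D$ to $D'$, take a total extension that witnesses consistency, and fix a cell in the main component of $D'$. From each odd cell draw a path to the fixed cell that crosses no edge of $D$, and flip the labels it crosses. Now only the fixed cell can be odd, and we restrict to $D'$. Finally, a central cell with four labelled sides is isolated, so it is outside the main component.
\end{proof}

A \emph{condition} is a consistent labelling of fewer than $k/3$ edges. Let $\cP$ be the set of conditions, so $|\cP|\le3^{2k^{2}}$. Two conditions are \emph{compatible} if their union is a consistent labelling. For $X\subseteq\cP$, let $X^{\perp}$ be the set of conditions compatible with no member of $X$.

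\medskip

\textbf{Values}: let $G$ be the group of families $g=(g_{v})$ of permutations of $[n]$, indexed by the vertices, such that $g_{v}$ fixes $1$ and $2$ when $v$ is on the boundary. Products are taken vertex by vertex. An element $g\in G$ and a labelling $\omega$ determine the map
$$
p_{e}=g_{v}\,\omega_{e}\,g_{w}^{-1}
$$
on every labelled edge $e$ from $w$ to $v$, where $\omega_{e}=c_{e}$ if $e$ is not free.

A set $W$ of edges is \emph{small} if it contains fewer than $k/3$ free edges. A \emph{function on $W$} is a Boolean function $\varphi$ of permutations $(p_{e})_{e\in W}$. We write $\varphi(g,\omega)$ for its value on the maps above. For small $W$, let $[\varphi]_{g}$ be the set of conditions $\tau$ such that $\varphi(g,\omega)=1$ for every consistent $\omega$ obtained by extending $\tau$ to the free edges of $W$. By Lemma~\ref{lmm:consistent}, this set does not change if we regard $\varphi$ as a function on a larger small set.

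\begin{lemma}\label{lmm:boolean}
For functions $\varphi,\psi$ on the same small set $W$,
$$
[1]_{g}=\cP,\qquad[0]_{g}=\emptyset,\qquad[\varphi\wedge\psi]_{g}=[\varphi]_{g}\cap[\psi]_{g},\qquad[\neg\varphi]_{g}=[\varphi]_{g}^{\perp}.
$$
\end{lemma}

\begin{proof}
Only the last identity needs an argument. Suppose that $\tau\in[\neg\varphi]_{g}$ and $\tau'\in[\varphi]_{g}$ are compatible. Then $\tau\cup\tau'$ extends consistently to the free edges of $W$, and on this extension $\varphi$ is both $0$ and $1$, which is absurd. Conversely, if $\tau\notin[\neg\varphi]_{g}$, then some consistent extension $\omega$ has $\varphi(g,\omega)=1$. The restriction of $\omega$ to $W$ is in $[\varphi]_{g}$ and is compatible with $\tau$.
\end{proof}

Every formula $f$ gets a \emph{value} $\val{f}_{g}\subseteq\cP$. If $f$ is a constant or a variable, then it is a function on at most one edge and $\val{f}_{g}=[f]_{g}$. Otherwise
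$$
\val{\neg f}_{g}=\val{f}_{g}^{\perp},\qquad
\val{f\wedge f'}_{g}=\val{f}_{g}\cap\val{f'}_{g},\qquad
\val{f\vee f'}_{g}=\bigl(\val{f}_{g}\cup\val{f'}_{g}\bigr)^{\perp\perp}.
$$
Compatibility is symmetric, so $X^{\perp\perp\perp}=X^{\perp}$. Also $X^{\perp}\cap Y^{\perp}=(X\cup Y)^{\perp}$. Hence every value has the form $X^{\perp}$, and double negations have no effect. A run of disjunctions with inputs $f_{i}$ has value $(\bigcup_{i}\val{f_{i}}_{g})^{\perp\perp}$, however it is bracketed.

Call a formula \emph{shallow} if it has depth at most $d$ and height at most $\log^{3}n$. A formula of depth at most $d$ and size at most $n^{K}$ becomes shallow if we delete double negations and then balance each run. This preserves its values and does not increase its size.

\medskip

\textbf{Covers}: a \emph{cover} is a pair $(a,C)$ of an integer $a\ge0$, its \emph{scale}, and a set $C\subseteq\{0,\ldots,3k\}$ of \emph{centres}. Its \emph{cost} is $a+|C|$, and we require the cost to be at most $K$. Its \emph{range} is the set of numbers in $\{0,\ldots,3k\}$ within distance $2^{a}$ of $C\cup\{0,3k\}$. A range has at most $3\cdot2^{a}(|C|+2)\le6k^{1/8}$ elements.

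Let $J$ be a union of at most $k^{1/8}$ ranges, and split it into maximal intervals. The two that contain $0$ and $3k$ are \emph{outer}, and the others are \emph{inner}. The \emph{frame} of $J$ consists of the vertices with at least one coordinate in an outer interval. A \emph{block} of $J$ is a product of two inner intervals. Let $V(J)$ be the union of the frame and the blocks; it contains $J\times J$ and grows with $J$. Let $E(J)$ be the set of edges with both ends in $V(J)$. No edge of $E(J)$ has exactly one end in a given block. The frame meets no free edge, so $E(J)$ has at most $2|J|^{2}\le72\sqrt{k}$ free edges and is small.

For $A\subseteq[n]$, let $H(A)$ be the subgroup of those $h\in G$ such that every $h_{v}$ moves only elements of $A$, and $h_{v}=\id$ on the boundary. Write $H_{\ell}=H([\ell])$, where always $\ell\ge2$. Passing from $g$ to $gh$ with $h\in H_{\ell}$ rewires the first $\ell$ sheets. The \emph{$\ell$-table} of $f$ at $g$ is the map $h\mapsto\val{f}_{gh}$ on $H_{\ell}$. A cover with range $J$ \emph{supports} this table if there is a function $\varphi$ on $E(J)$ such that
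\begin{equation}\label{eq:support}
\val{f}_{gh}=[\varphi]_{h}\qquad\text{for all $h\in H_{\ell}$.}
\end{equation}
Let $\cost_{\ell}(f,g)$ be the least cost of a supporting cover, or $K+1$ if there is none. It depends only on the table, and it does not decrease when $\ell$ grows.

Finally, put $T=4^{K+1}$ and $\ell_{j}=2(K+1)^{T(K-j)}$ for $0\le j\le K$. Since $T\le4k^{1/4}$,
\begin{equation}\label{eq:sizes}
\ell_{0}\le2^{k/4}\le(\log n)^{1/4},\qquad
\log|H_{\ell_{0}}|\le9k^{2}\ell_{0}\log\ell_{0}\le(\log n)^{1/3}.
\end{equation}
The lower bound rests on the following estimate, which is proved in the next section.

\begin{lemma}\label{lmm:cost}
Let $0\le j\le K$ and $0\le\kappa\le K+1$ be integers, and let $f$ be a shallow formula of size at most $n^{j/3}$. For uniformly random $g\in G$,
$$
\Pr\bigl[\cost_{\ell_{j}}(f,g)\ge\kappa\bigr]\le n^{2j+1-\kappa/9}.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
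Let $j=\lfloor K/30\rfloor$, so that $j/3\ge(\log k)/1000$. Suppose there is a refutation of depth at most $d$ and size at most $n^{j/3}$. Make each of its subformulas shallow and apply Lemma~\ref{lmm:cost} with $\kappa=K+1$. Since $j/3+2j+1<(K+1)/9$, there is a $g$ at which every subformula $f$ has cost at most $K$. In particular $\val{f}_{g}=[\varphi_{f}]_{\id}$, where $\varphi_{f}$ is a function on $E(J_{f})$ for some range $J_{f}$.

We show by induction that every line has value $\cP$. A clause $f$ of $F_{n,k}$ mentions at most four edges, so $\val{f}_{g}=[f]_{g}$ by Lemma~\ref{lmm:boolean}. This is $\cP$, because the maps around an even cell commute, and because $g$ fixes $1$ and $2$ on the boundary.

Now take an instance of a rule, in which the formulas $f_{1},\ldots,f_{b}$ replace the schematic variables. They are subformulas of the refutation. Since $b\le k^{1/8}$, the set $E(J_{f_{1}}\cup\cdots\cup J_{f_{b}})$ is small. By Lemma~\ref{lmm:boolean}, a line $\Phi(f_{1},\ldots,f_{b})$ of the instance has value $[\Phi(\varphi_{f_{1}},\ldots,\varphi_{f_{b}})]_{\id}$. The rule is sound, so the value of the conclusion contains the intersection of the values of the premises.

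The last line has value $\emptyset\ne\cP$, a contradiction.
\end{proof}

\section*{Proof of the cost bound}

A shallow formula of size $n^{(j+1)/3}$ is built from about $n^{1/3}$ pieces of size $n^{j/3}$. We single out a piece whose cover has the largest scale. If the whole formula costs much more than this piece, then the other pieces inspect many new regions that are far apart. We move each of these regions to its own group of sheets. The pieces are then sensitive to many prescribed groups at once, which is unlikely.

A cover is \emph{reduced} if its range is not contained in the range of a cheaper cover. A cheapest cover supporting a given table is reduced. The first lemma says that a few reduced covers cannot chain up to a long interval.

\begin{lemma}\label{lmm:sparse}
For $m\ge0$, the union of the ranges of $m+1$ reduced covers of scale at most $a$ does not contain $2^{a+m+6}$ consecutive integers.
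\end{lemma}

\begin{proof}
Let $I$ be an interval of $2^{a+m+6}$ integers and let $(a',C)$ be one of the covers. Suppose that $\nu\ge1$ centres lie within distance $2^{a'}$ of $I$. If we keep only one of these and raise the scale to $a+m+7$, the range can only grow. So the cost cannot drop, which means that $\nu\le a-a'+m+8$. Counting also the points $0$ and $3k$, the range meets $I$ in at most
$$
3\cdot2^{a'}(a-a'+m+10)\le3\cdot2^{a}(m+10)
$$
elements. The claim follows from $3(m+1)(m+10)<2^{m+6}$.
\end{proof}

Moving regions requires spare sheets, and costs may rise when sheets are added. The next lemma finds a number of sheets at which the cost of the distinguished piece is stable.

\begin{lemma}\label{lmm:stable}
Let $\ell^{(0)}\le\cdots\le\ell^{(T)}$, and let $\cL$ be a finite nonempty set of formulas with $\cost_{\ell^{(T)}}(f,g)\le\kappa'\le K$ for all $f\in\cL$. Then there are $t<T$ and $f_{0}\in\cL$ with the following property. The $\ell^{(t+1)}$-tables of the members of $\cL$ at $g$ are supported by reduced covers of cost at most $\kappa'$, among which the cover of $f_{0}$ has maximal scale and has cost exactly $\cost_{\ell^{(t)}}(f_{0},g)$.
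\end{lemma}

\begin{proof}
Start with cheapest covers for the $\ell^{(T)}$-tables, and go through $t=T-1,T-2,\ldots$. At stage $t$ the current covers are reduced and support the $\ell^{(t+1)}$-tables. Let $a$ be their largest scale. If some formula whose cover has scale $a$ can serve as $f_{0}$, stop. Otherwise replace each cover of scale $a$ by a cheapest cover for the corresponding $\ell^{(t)}$-table. Each new cover is strictly cheaper than the one it replaces.

For $0\le b\le K$, let $\mu_{b}$ be the largest cost of a current cover of scale at least $b$, or $-1$ if there is none. A replacement stage does not increase $\mu_{0},\ldots,\mu_{a-1}$, and it decreases $\mu_{a}$. So $(\mu_{0},\ldots,\mu_{K})$ decreases lexicographically. This sequence is non-increasing and has entries in $\{-1,\ldots,K\}$. There are $\binom{2K+2}{K+1}<T$ such sequences, so the process stops at some $t\ge0$.
\end{proof}

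Let $\Psi$ be a function of $r$ coordinates. A set $U\subseteq[r]$ is \emph{relevant} for $\Psi$ at $x$ if, after the coordinates outside $U$ are fixed as in $x$, the function still depends on every coordinate in $U$.

Given $\ell$, let $r=\lfloor n/\ell\rfloor-1$ and $A_{i}=\{i\ell+1,\ldots,(i+1)\ell\}$ for $i\in[r]$. The subgroups $H_{\ell},H(A_{1}),\ldots,H(A_{r})$ commute with each other. For a set $\cL$ of formulas define
$$
\Psi_{g}(x_{1},\ldots,x_{r})=\bigl(\val{f}_{gx_{1}\cdots x_{r}h}\bigr)_{f\in\cL,\;h\in H_{\ell}},\qquad x_{i}\in H(A_{i}).
$$
We say that $g$ is \emph{$(\cL,\ell,m)$-sensitive} if $[m]$ is relevant for $\Psi_{g}$ at $(\id,\ldots,\id)$.

\begin{lemma}\label{lmm:rewire}
Let $f$ be built by connectives from the members of $\cL$, and let $\ell'=(K+1)\ell\le n$. Suppose that the $\ell'$-tables of the members of $\cL$ at $g$ are supported by reduced covers, among which the cover of $f_{0}$ has maximal scale and has cost $\kappa_{0}$. Let $m\ge1$ satisfy $\kappa_{0}+3m+5\le K$. Then at least one of the following holds.
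\begin{enumerate}
\item[(a)] $\cost_{\ell}(f,g)\le\kappa_{0}+3m+5$.
\item[(b)] For some $u\in H_{\ell'}$, the element $gu$ is $(\cL,\ell,m)$-sensitive and $f_{0}$ has the same $\ell$-table at $gu$ as at $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f'\in\cL$, let $J_{f'}$ be the range of its cover, and let $\varphi_{f'}$ satisfy~(\ref{eq:support}) for all $h\in H_{\ell'}$. Let $(a,C_{0})$ be the cover of $f_{0}$, let $J_{0}$ be its range, and put $\rho=2^{a+m+6}$. By Lemma~\ref{lmm:sparse}, the intervals of each $J_{f'}$ have fewer than $2^{a+6}\le\rho/2$ elements.

We use the following observation twice. Let $B$ be a block of some $J$, and let $\tau$ be a consistent labelling of the free edges of $E(J)$. The block is a rectangle whose cells are all even. Hence there are $z_{v}\in\{\id,(1\,2)\}$, for $v\in B$, such that each edge from $w$ to $v$ in $B$ has label $z_{v}z_{w}^{-1}$. For any $h\in G$, the map that $h$ and $\tau$ determine on this edge is
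\begin{equation}\label{eq:block}
(h_{v}z_{v})(h_{w}z_{w})^{-1}.
\end{equation}

A vertex $v$ is \emph{active for $f'$} if $\varphi_{f'}(h,\tau)\ne\varphi_{f'}(h',\tau)$ for some consistent labelling $\tau$ of the free edges of $E(J_{f'})$ and some $h,h'\in H_{\ell}$ that differ only at $v$. Such a vertex lies in $V(J_{f'})$. Among the vertices active for some member of $\cL$, choose a maximal set whose elements are at distance at least $\rho$ from each other, from the boundary, and from $J_{0}\times J_{0}$. There are two cases.

\bigskip

\textbf{(Fewer than $m$ vertices are chosen)}: we prove (a). Obtain $\varphi^{*}_{f'}$ from $\varphi_{f'}$ by substituting $\id$ for the maps inside every block of $J_{f'}$ that has no vertex active for $f'$. Given $h\in H_{\ell}$ and $\tau$, change $h_{v}$ to $z_{v}^{-1}$ on these blocks, one vertex at a time. The value of $\varphi_{f'}$ never changes. By~(\ref{eq:block}) the maps inside these blocks become $\id$, and the other maps on $E(J_{f'})$ stay the same. Thus $\varphi_{f'}(h,\tau)=\varphi^{*}_{f'}(h,\tau)$, and so $\val{f'}_{gh}=[\varphi^{*}_{f'}]_{h}$ for all $h\in H_{\ell}$.

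Consider the cover of scale $a+m+7$ whose centres are those in $C_{0}$ and the coordinates of the chosen vertices. Its cost is at most $\kappa_{0}+(m+7)+2(m-1)=\kappa_{0}+3m+5$. Let $J^{*}$ be its range. By maximality, every active vertex is within $\rho$ of a chosen vertex, of the boundary, or of $J_{0}\times J_{0}$. Every vertex of a surviving block is within $\rho/2$ of an active vertex, and the frame of $J_{f'}$ is within $\rho/2$ of the boundary. Since $\rho/2+\rho+2^{a}\le2^{a+m+7}$, all these vertices lie in $V(J^{*})$.

So every $\varphi^{*}_{f'}$ is a function on $E(J^{*})$. Combine these functions in the way $f$ is built from $\cL$. By Lemma~\ref{lmm:boolean}, the result satisfies~(\ref{eq:support}) for $f$.

\bigskip

\textbf{(At least $m$ vertices are chosen)}: we prove (b). Take chosen vertices $v_{1},\ldots,v_{m}$, with $v_{i}$ active for $f_{i}\in\cL$; the formulas need not be distinct. Let $J=J_{0}\cup J_{f_{1}}\cup\cdots\cup J_{f_{m}}$. By Lemma~\ref{lmm:sparse}, its intervals have fewer than $\rho$ elements. Hence $v_{1},\ldots,v_{m}$ lie in distinct blocks $B_{1},\ldots,B_{m}$ of $J$, and these blocks are disjoint from $V(J_{0})$.

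Let $\theta_{i}$ be an involution that exchanges $[\ell]$ with $A_{i}$ and fixes everything else. Define $u\in H_{\ell'}$ to be $\theta_{i}$ on $B_{i}$, for each $i\in[m]$, and $\id$ elsewhere. It is the identity on $V(J_{0})$, so for $h\in H_{\ell}$
$$
\val{f_{0}}_{guh}=[\varphi_{f_{0}}]_{uh}=[\varphi_{f_{0}}]_{h}=\val{f_{0}}_{gh}.
$$
Thus the table of $f_{0}$ is unchanged.

Now fix $i\in[m]$, and take $\tau,h,h'$ witnessing that $v_{i}$ is active for $f_{i}$. Extend $\tau$ to a condition whose domain is the set of free edges of $E(J)$. Choose $z$ as in~(\ref{eq:block}) on each of $B_{1},\ldots,B_{m}$. For $b\in[m]$, define $x_{b}\in H(A_{b})$ by $(x_{b})_{v}=\theta_{b}h_{v}z_{v}\theta_{b}$ for $v\in B_{b}$, and $(x_{b})_{v}=\id$ elsewhere. Let $\bar h\in H_{\ell}$ be $z^{-1}$ on these $m$ blocks and $h$ elsewhere. Put $\tilde h=ux_{1}\cdots x_{m}\bar h$, an element of $H_{\ell'}$. Then
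$$
\tilde h_{v}z_{v}=h_{v}z_{v}\theta_{b}\quad\text{for $v\in B_{b}$},\qquad
\tilde h_{v}=h_{v}\quad\text{outside the $m$ blocks.}
$$
The factor $\theta_{b}$ cancels in~(\ref{eq:block}), so under $\tau$ the elements $\tilde h$ and $h$ determine the same maps on $E(J)$. Since $\val{f_{i}}_{g\tilde h}=[\varphi_{f_{i}}]_{\tilde h}$, we get
$$
\tau\in\val{f_{i}}_{gux_{1}\cdots x_{m}\bar h}\iff\varphi_{f_{i}}(h,\tau)=1.
$$
Repeat the construction with $h'$ in place of $h$. Of $x_{1},\ldots,x_{m},\bar h$ only $x_{i}$ changes, while the right-hand side changes its truth value. So $\Psi_{gu}$ depends on coordinate $i$ when the coordinates outside $[m]$ are $\id$. This holds for every $i\in[m]$.
\end{proof}

Sensitivity is unlikely, and it remains unlikely when combined with an event about the tables. This is proved in the next section.

\begin{lemma}\label{lmm:sensitive}
Let $\cL$ be a set of at most $2n^{1/3}\log^{3}n$ formulas, each of depth at most $d$ and size at most $n^{K/3}$. Let $2\le\ell\le\ell_{0}$ and $1\le m\le K$. Let $\cE$ be an event determined by the $\ell$-tables of the members of $\cL$ at $g$. For uniformly random $g\in G$,
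$$
\Pr\bigl[\cE\text{ holds and $g$ is $(\cL,\ell,m)$-sensitive}\bigr]\le n^{-m/3}\Pr[\cE]+n^{-K}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lmm:cost}]
We use induction on $j$. The bound is trivial for $\kappa\le9$, so assume $\kappa>9$.

For $j=0$ the formula is a constant or a variable, and its cost is at most $2$. Indeed, for a variable on an edge from $w$ to $v$, take scale $0$ and the two coordinates of $w$ as centres. Let $\varphi(p)$ be the truth value of the variable on the map $g_{v}pg_{w}^{-1}$.

Let $f$ be shallow of size at most $n^{(j+1)/3}$, where $j<K$. Let $\cL$ consist of its maximal subformulas of size at most $n^{j/3}$; they are shallow. At each distance from the root, fewer than $n^{1/3}$ nodes have a subformula larger than $n^{j/3}$. Hence $|\cL|\le2n^{1/3}\log^{3}n$. Put $\ell^{(t)}=\ell_{j+1}(K+1)^{t}$, so that $\ell^{(T)}=\ell_{j}$, and put
$$
\varepsilon=n^{2j+1-(\kappa-8)/9}.
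$$
By induction, the probability that $\cost_{\ell_{j}}(f',g)\ge\kappa-8$ for some $f'\in\cL$ is at most $|\cL|\varepsilon$.

Suppose that this does not happen, and that $\cost_{\ell_{j+1}}(f,g)\ge\kappa$. Lemma~\ref{lmm:stable} gives $t$, covers, and a formula $f_{0}$ whose cover has cost $\kappa_{0}=\cost_{\ell^{(t)}}(f_{0},g)\le\kappa-9$. Let $m=\lfloor(\kappa-\kappa_{0}-6)/3\rfloor$. Then
$$
m\ge1,\qquad\kappa_{0}+3m+5\le\kappa-1\le K,\qquad\kappa_{0}+3m\ge\kappa-8.
$$
Apply Lemma~\ref{lmm:rewire} with $\ell=\ell^{(t)}$. Alternative (a) fails, because $\cost_{\ell^{(t)}}(f,g)\ge\kappa$. So for some $u\in H_{\ell_{j}}$,
\begin{equation}\label{eq:event}
\cost_{\ell^{(t)}}(f_{0},gu)\ge\kappa_{0}\quad\text{and}\quad\text{$gu$ is $(\cL,\ell^{(t)},m)$-sensitive.}
\end{equation}

For fixed $t,f_{0},\kappa_{0},u$, the element $gu$ is uniform in $G$. By Lemma~\ref{lmm:sensitive}, the induction hypothesis and $\ell^{(t)}\le\ell_{j}$, the probability of~(\ref{eq:event}) is at most
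$$
n^{-m/3}\,n^{2j+1-\kappa_{0}/9}+n^{-K}\le2\varepsilon.
$$
By~(\ref{eq:sizes}) there are at most $T\,|\cL|\,(K+1)\,|H_{\ell_{j}}|\le n^{1/3+o(1)}$ choices of $t,f_{0},\kappa_{0},u$. Altogether, $\cost_{\ell_{j+1}}(f,g)\ge\kappa$ has probability at most $n\varepsilon\le n^{2(j+1)+1-\kappa/9}$.
\end{proof}

\section*{Proof of the sensitivity bound}

We first treat arbitrary circuits over a product $\Sigma^{r}$ of finite sets. A circuit consists of negations and AND gates of unbounded fan-in, and each of its inputs is a predicate of a single coordinate. Size and depth count the AND gates only.

\begin{lemma}\label{lmm:relevant}
Let $\Psi\colon\Sigma^{r}\to\{0,1\}^{Y}$ be computed by a circuit of size at most $Z$ and depth at most $D$. Let $1\le m\le r$ and $s\ge2$ be integers, and put $q=2m+1$ and $\eta=1/(8q^{2}s)$. Let $x\in\Sigma^{r}$ and an $m$-element set $U\subseteq[r]$ be uniform and independent. For every $\cE\subseteq\Sigma^{r}$,
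$$
\Pr[x\in\cE\text{ and $U$ is relevant at $x$}]\le
|\Sigma|^{2m^{2}}\eta^{-Dm}\left(\Pr[x\in\cE]\Bigl(\frac{mYsq^{m}}{r}\Bigr)^{m}+Z2^{-s}\right).
$$
\end{lemma}

\begin{proof}
We need the switching lemma over the alphabet $[q]$. A random restriction leaves each coordinate unset with probability $\eta$, and otherwise gives it a uniform value. Take a DNF whose terms prescribe the values of at most $s$ coordinates each. We claim that, except with probability $2^{-s}$, its restriction has a decision tree of depth less than $s$.

Use the tree that repeatedly takes the first term not yet falsified and queries all its unset coordinates, until the DNF is decided. If some branch makes $s$ queries, extend the restriction on the first $s$ queried coordinates. Give each of them the value prescribed by the term in which it was queried. The old restriction is at most $(2\eta q)^{s}$ times as likely as the new one. For each query, record its position in its term, whether it is the last query in that term, and its answer on the branch. There are at most $(2sq)^{s}$ records.

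The new restriction and the record determine the old restriction. The first term that is not falsified is the first term the tree processed. The record identifies the coordinates queried in it, we overwrite them with the recorded answers, and we repeat. So the failure probability is at most $(4\eta q^{2}s)^{s}=2^{-s}$, as claimed.

For each $i\in[r]$ choose independently a uniform function $\sigma_{i}\colon[q]\to\Sigma$. Define $\Psi'(\xi)=\Psi(\sigma_{1}(\xi_{1}),\ldots,\sigma_{r}(\xi_{r}))$ on $[q]^{r}$. Apply $D$ random restrictions in succession, one for each layer of gates. At each step the negation of a gate is a DNF of the kind above. So, except with probability $Z2^{-s}$, every output bit of $\Psi'$ ends up with a decision tree of depth less than $s$. Give uniform values to the coordinates left unset, to obtain $\xi\in[q]^{r}$, and put $x_{i}=\sigma_{i}(\xi_{i})$. Then $x$ is uniform. Let $X$ be the number of $m$-element sets of unset coordinates that are relevant for $\Psi'$ at $\xi$.

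Suppose the decision trees exist, and let $U$ be one of these sets. For every proper subset $U'\subset U$, some tree queries a coordinate of $U\setminus U'$ on some input that differs from $\xi$ only in $U'$. Otherwise the outputs would not depend on $U\setminus U'$. So $U$ can be listed one element at a time, with at most $Ysq^{m}$ choices at each step. Therefore
$$
\mathbb{E}[\mathbf{1}_{x\in\cE}\,X]\le\Pr[x\in\cE]\,(Ysq^{m})^{m}+Z2^{-s}\binom{r}{m}.
$$

Conversely, condition on $x$ and $\xi$, and let $U$ be an $m$-element set relevant for $\Psi$ at $x$. Relevance is witnessed by $2m$ points of $\Sigma^{U}$. For $i\in U$, the $2m$ values of $\sigma_{i}$ away from $\xi_{i}$ are still uniform. With probability at least $|\Sigma|^{-2m^{2}}$ these values include all the coordinates of the witnesses. Independently, all of $U$ is unset with probability $\eta^{Dm}$. When both happen, $X$ counts $U$. Therefore
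$$
\mathbb{E}[\mathbf{1}_{x\in\cE}\,X]\ge|\Sigma|^{-2m^{2}}\eta^{Dm}\binom{r}{m}\Pr[x\in\cE\text{ and $U$ is relevant at $x$}].
$$
Compare the two bounds and use $\binom{r}{m}\ge(r/m)^{m}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:sensitive}]
Let $U\subseteq[r]$ have $m$ elements. Take a permutation $\pi$ of $[n]$ that fixes $[\ell]$ pointwise and sends $A_{1},\ldots,A_{m}$ to the sets $A_{i}$ with $i\in U$. Regard it as the element of $G$ equal to $\pi$ at every vertex. It commutes with $(1\,2)$, so multiplying by $\pi$ on the right changes no map $p_{e}$ and hence no value. It also commutes with $H_{\ell}$. Thus
$$
\val{f}_{g\pi xh}=\val{f}_{g(\pi x\pi^{-1})h}\qquad\text{for $x\in G$ and $h\in H_{\ell}$.}
$$
So $g\pi$ and $g$ give the same $\ell$-tables, and $g\pi$ is sensitive exactly when $U$ is relevant for $\Psi_{g}$ at the identity. We may therefore replace $[m]$ by a uniformly random $U$.

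Next replace $g$ by $gx_{1}\cdots x_{r}$, with uniform $x_{i}\in H(A_{i})$. This element is again uniform in $G$. The probability to be bounded becomes
$$
\Pr_{g,x,U}\bigl[\cE\text{ holds at $gx_{1}\cdots x_{r}$, and $U$ is relevant for $\Psi_{g}$ at $x$}\bigr].
$$

Fix $g$, identify each $H(A_{i})$ with a set $\Sigma$ of size $|H_{\ell}|$, and write each value as a string of $|\cP|$ bits. Let $e$ start at $w$. The value of the variable $y_{e,\alpha,\beta}$ at $gx_{1}\cdots x_{r}h$ depends on at most one coordinate of $x$, namely the $x_{i}$ with $g_{w}^{-1}(\alpha)\in A_{i}$. An intersection of sets is computed by one layer of AND gates, and so is $(\bigcup_{i}X_{i})^{\perp}$. Hence each run costs at most two layers. So $\Psi_{g}$ has a circuit of depth $D=2d$ and size at most $Z=n^{K}$, with $Y=|\cL|\,|H_{\ell}|\,|\cP|\le n^{1/3+o(1)}$ outputs.

Apply Lemma~\ref{lmm:relevant} with $s=\lceil\log^{2}n\rceil$. Then $\eta\ge\log^{-3}n$, so $\eta^{-D}\le n^{1/10}$. By~(\ref{eq:sizes}) and $m\le K$ we have $r\ge n^{1-o(1)}$ and $|\Sigma|^{2m}msq^{m}\le n^{o(1)}$. The resulting bound is at most
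$$
\Pr_{x}[\cE\text{ holds at }gx_{1}\cdots x_{r}]\cdot n^{m(1/10+1/3-1+o(1))}+n^{2K-\log n}.
$$
Averaging over $g$ gives the lemma.
\end{proof}

\section*{Proof of the upper bounds}

Both refutations sweep a path across the grid. Fix directed paths $P_{0},\ldots,P_{9k^{2}}$ from $(0,0)$ to $(3k,3k)$. The first follows the bottom and right sides, and the last follows the left and top sides. Each is obtained from the previous one by replacing the sides $e_{1},e_{2}$ of one cell with its sides $e_{3},e_{4}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
View each $R_{e}$ as an $n\times n$ matrix of formulas, and use the Boolean matrix product. Let $Q$ be a subpath of some $P_{i}$ with at least two edges. Split it as $Q=Q'Q''$, where $Q'$ has $\lceil|Q|/2\rceil$ edges, and introduce extension variables
$$
R_{Q}(\alpha,\beta)\leftrightarrow\bigvee_{\gamma\in[n]}\bigl(R_{Q'}(\alpha,\gamma)\wedge R_{Q''}(\gamma,\beta)\bigr).
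$$
There are $O(k^{4}n^{2})$ of them, each of depth $O(\log k)$. Each step below has size $n^{O(1)}$, and has constant depth when the extension variables are treated as atoms. This is true in particular of the associativity and monotonicity of the matrix product.

First we derive $R_{Q}=R_{Q_{1}}R_{Q_{2}}$ for every split $Q=Q_{1}Q_{2}$ into nonempty parts, by induction on $|Q|$. If $Q_{1}=Q'$, this is the definition. If $Q'=Q_{1}X$ with $X$ nonempty, then
$$
R_{Q}=R_{Q'}R_{Q''}=(R_{Q_{1}}R_{X})R_{Q''}=R_{Q_{1}}(R_{X}R_{Q''})=R_{Q_{1}}R_{Q_{2}}.
$$
The remaining case is symmetric.

The clauses of a cell and the tautologies $\bigvee_{\beta}R_{e}(\alpha,\beta)$ give $R_{e_{1}}R_{e_{2}}\le R_{e_{3}}R_{e_{4}}$, entry by entry. Splitting $P_{i}$ and $P_{i+1}$ just before and just after the cell where they differ, we obtain $R_{P_{i}}\le R_{P_{i+1}}$. By induction on prefixes, the boundary clauses give $R_{P_{0}}(1,2)$, and they give $\neg R_{P_{9k^{2}}}(1,\beta)$ for all $\beta\ne1$. This is a contradiction.

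We have an \EF refutation of size $n^{O(1)}$ and depth $O(\log k)$. Unfolding its definitions yields the Frege refutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
We describe a decision tree that finds a falsified clause while remembering few answers. Given $e$ and $\alpha$, binary search finds a $\beta$ for which $R_{e}(\alpha,\beta)$ is true. It makes $O(\log n)$ queries and stores at most three answers at a time.

Start from the element $1$ and follow $P_{0}$ in this way, remembering at most two literals for each edge. Unless a boundary clause is falsified, we end at the element $2$. To pass from $P_{i}$ to $P_{i+1}$, follow $e_{3},e_{4}$ from the element stored at the lower left corner of the cell. Unless a clause of the cell is falsified, we reach the element stored at its upper right corner. We then forget the answers on $e_{1},e_{2}$. In the end we hold a walk from $1$ to $2$ along the left and top sides, and this falsifies a boundary clause.

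The tree has depth $O(k^{2}\log n)$ and remembers at most $12k+5$ literals. Label each node with the clause that negates what is remembered there. This gives a tree-like \Res refutation with weakening steps, which can be removed with no increase in size or width.
\end{proof}

Since $F_{n,k}$ has Frege refutations of depth $O(\log k)$ with polynomially many lines, the lower bound has to count symbols. In terms of the width $w=O(k)$ and the size $N$ of the CNF it is $N^{\Omega(\log w)}$, and this is tight for our formulas. We do not know whether width $w$ can force size $N^{\Omega(w)}$ in the same range of depths.

\end{document}
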